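# Complete Data Spectroscopy: Recovering a Distribution from the Spectral Lines of One Convolution Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Data spectroscopy, introduced by Shi, Belkin and Yu, reads the variances of a well separated Gaussian mixture from the eigenvalues of a Gaussian kernel operator, and the means from the positions of its eigenfunctions. We show that information of this kind determines a distribution exactly, with no separation and no parametric model. Call an eigenvalue, together with the center of mass of its eigenfunction, a *spectral line*. At one sufficiently wide bandwidth, the lines identify any finite Gaussian mixture, and any compactly supported distribution, among **all** probability distributions on $\mathbb R$. The recovery is stable, and among symmetric distributions the eigenvalues alone suffice.

We also determine which lists of lines occur: the only constraint is that the eigenvalues are positive, strictly decreasing and sum to one. A single Gaussian is identified at every bandwidth. In general a bandwidth condition is necessary, since there are distinct symmetric distributions with the same eigenvalues.

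## 1. Introduction

Learning a Gaussian mixture $p=\sum_{g=1}^G\pi^gN(\mu^g,(\sigma^g)^2)$ is hardest when the components overlap. The method of moments can handle arbitrary overlap for fixed $G$ ([3, 13]). Spectral methods, which work with the eigenvalues and eigenvectors of a kernel matrix, are usually analyzed under a separation assumption.

Shi, Belkin and Yu [16, 17] proposed to identify a distribution by the spectrum of the operator

$$\mathcal G_p^\omega f(y)=\int e^{-\frac{(x-y)^2}{2\omega^2}}f(x)\,dp(x),\qquad f\in L^2(p).$$

For one Gaussian they recover the variance from a ratio of eigenvalues and the mean from the location of an eigenfunction. For a separated mixture they show that this works approximately, component by component. This leaves open the question suggested by their analogy with physics. Do the eigenvalues, and the locations of the eigenfunctions, really identify the distribution?

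In this paper we answer this question for distributions on $\mathbb R$. Let $\lambda_0>\lambda_1>\cdots$ be the eigenvalues of $\mathcal G_p^\omega$, which are always simple, and let $\phi_0,\phi_1,\ldots$ be the orthonormal eigenfunctions. The **spectral lines** of $p$ are the pairs

$$(\lambda_j,m_j),\qquad m_j=\int x\,\phi_j(x)^2\,dp(x).$$

Our main result, Theorem 2, concerns distributions that we call $L$-regular. They include all distributions on $[-L,L]$ and all mixtures, finite or not, of Gaussians with $|\mu|+3\sigma\le L$.

> *If $p$ is $L$-regular and $\omega\ge5000L$, then no other probability distribution on $\mathbb R$ has the same lines as $p$. If $p$ is also symmetric about $0$, then no other distribution symmetric about $0$ has the same eigenvalues.*

For example, the two components of $\frac12N(0,1)+\frac12N(0,4)$ have no separation at all. Yet one list of eigenvalues distinguishes this mixture from every other symmetric distribution. Theorem 3 shows that the lines contain no redundancy, and Theorem 4 shows that a bandwidth condition is necessary.

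The proof of the main result rests on three observations.

**Observation 1. (A sum rule)** In the feature space of the Gaussian kernel, position is represented by the annihilation operator of the harmonic oscillator. Its commutation relation bounds the spread of each eigenfunction in terms of eigenvalue ratios. So the lines control a competing distribution about which nothing else is known.

**Observation 2. (One step at a time)** When the eigenfunctions are localized, the annihilation operator gives an invertible map from the complement of the top $n+1$ eigenvectors to the complement of the top $n$. The bound on the inverse holds for all $n$ at once.

**Observation 3. (Contraction)** Consequently, an error in one eigenvector is controlled by the error in its line and the errors in the other eigenvectors. With suitable weights this system of inequalities is a contraction.

The closest earlier results of this type are for other operators. They include the theorems of Ambarzumian [1] and Borg [4] for Sturm–Liouville operators, the theory of vibrating strings [6], and the inverse spectral theory of Hankel operators [12, 7, 15]. These use a differential equation or a rank-one identity, and our argument has neither. In data analysis, generic Gaussian mixtures with identity covariance are determined by their distance distribution [5], and generic finite metric spaces by their kernel spectra at all scales [14]. For a fixed finite set of points, kernel eigenvectors converge to orthogonal polynomials as $\omega\to\infty$ [2], so in that limit the lines encode recurrence coefficients. The limit does not give our theorem. We work at a fixed bandwidth, with infinitely many eigenfunctions, which may spread over arbitrarily many bandwidths.

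We should note the scope of the results. They are one-dimensional, and apply in $\mathbb R^d$ through projections. The constant $5000$ is not optimized, and we do not propose a practical algorithm.

In Section 2 we prove the sum rule and treat a single Gaussian. Section 3 establishes Observations 2 and 3. Section 4 contains the main theorem and its consequence for sampled data. In Section 5 we prove existence and construct the counterexample. Section 6 concludes.

## 2. Setting Up the Framework: A Sum Rule and a Single Gaussian

In all proofs we rescale so that $\omega=1$. We write $K(x,y)=e^{-(x-y)^2/2}$ and $\|\cdot\|_p$ for the norm of $L^2(p)$. Let $n_p\le\infty$ be the number of points in the support of $p$.

The operator $\mathcal G_p$ is positive and injective, with trace one. So its eigenfunctions $\phi_j$, $0\le j<n_p$, form an orthonormal basis of $L^2(p)$. The kernel $K$ is strictly totally positive, so the $n$-th exterior power of $\mathcal G_p$ has a strictly positive kernel on $\{x_1<\dots<x_n\}$. Its top eigenvalue $\lambda_0\cdots\lambda_{n-1}$ is therefore simple, which gives $\lambda_{n-1}>\lambda_n$ (see [6]).

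The centers $m_j$ exist without moment assumptions. Indeed, $\phi_j=\lambda_j^{-1}\mathcal G_p\phi_j$ is bounded on $\mathbb R$. For $w(x)=e^{\min(|x|,T)}$ we have $w(y)K(x,y)\le\sqrt e\,w(x)$, and so

$$\lambda_j\|w\phi_j\|_\infty\le\sqrt e\,\big(e^R+p(|x|>R)\,\|w\phi_j\|_\infty\big).$$

Taking $R$ large and then $T\to\infty$ shows that $\phi_j(x)=O(e^{-|x|})$.

We put $\lambda_j=m_j=0$ for $j\ge n_p$. We put $r_j=\lambda_j/\lambda_{j-1}$ for $1\le j<n_p$, and $r_j=0$ otherwise.

Let $e_0,e_1,\ldots$ be the standard basis of $\ell^2$. On $\mathcal D=\{f:\sum kf_k^2<\infty\}$ define

$$ae_k=\sqrt k\,e_{k-1},\qquad a^*e_k=\sqrt{k+1}\,e_{k+1}.$$

These closed operators satisfy

$$\|a^*f\|^2=\|af\|^2+\|f\|^2.\tag{1}$$

The vector $g_z=(z^k/\sqrt{k!})_{k\ge0}$ satisfies $ag_z=zg_z$. The unit vectors $\gamma_x=e^{-x^2/2}g_x$ satisfy $\langle\gamma_x,\gamma_y\rangle=K(x,y)$. Hence

$$\rho_p:=\int\gamma_x\otimes\gamma_x\,dp=\sum_j\lambda_j\,u_j\otimes u_j,\qquad u_j=\lambda_j^{-1/2}\int\phi_j(x)\gamma_x\,dp\in\mathcal D,$$

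where the $u_j$ are orthonormal and $\langle u_j,\gamma_x\rangle=\sqrt{\lambda_j}\,\phi_j(x)$. Since the trace is one, for $p$-almost every $x$ we have $\sum_j\lambda_j\phi_j(x)^2=1$, and $\gamma_x$ lies in the closed span of the $u_j$.

We measure distances between distributions by the maximum mean discrepancy [8],

$$\mathrm{MMD}(p,q)^2=\iint e^{-(x-y)^2/\omega^2}\,d(p-q)(x)\,d(p-q)(y)=\|\rho_p-\rho_q\|_{HS}^2.$$

It vanishes only if $p=q$.

Put $X_{jk}=\int x\phi_j\phi_k\,dp$ and $A_{jk}=\langle u_j,au_k\rangle$. From $a\gamma_x=x\gamma_x$ we obtain

$$au_k=\sum_jA_{jk}u_j,\qquad A_{jk}=\sqrt{\lambda_j/\lambda_k}\;X_{jk},\qquad A_{jj}=m_j.\tag{2}$$

The next proposition is a sum rule of Thomas–Reiche–Kuhn type. Such rules are a familiar tool for differential operators [9].

**Proposition 1** *Let $p$ be any distribution. Put $F_{jk}=A_{jk}^2-A_{kj}^2$ and $\psi(r)=r/(1-r^2)$. Then $F_{jk}\ge0$ for $j<k$, and for $n<n_p$,*

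$$\sum_{j\le n<k}F_{jk}\le n+1,\tag{3}$$

$$\|x\phi_n\|_p^2\le m_n^2+n\,\psi(r_n)+(n+1)\,\psi(r_{n+1}).\tag{4}$$

*Proof.* By (2), $X_{jk}^2=\psi(\lambda_k/\lambda_j)F_{jk}$ for $j<k$, so $F_{jk}\ge0$. Bessel's inequality for $a^*u_j$, together with (1) and (2), gives

$$\sum_kF_{jk}\le\|a^*u_j\|^2-\|au_j\|^2=1.$$

Summing over $j\le n$ and using $F_{kj}=-F_{jk}$ gives (3). In particular $\sum_{j<n}F_{jn}\le n$ and $\sum_{k>n}F_{nk}\le n+1$. Since $\|x\phi_n\|_p^2=\sum_kX_{nk}^2$ and $\psi$ is increasing, (4) follows. ∎

By [16, Proposition 1 and Eq. (4)], the lines of $N(\mu,\sigma^2)$ are $((1-r)r^j,\mu)$, where $\sigma^2=r\omega^2/(1-r)^2$. The sum rule gives the converse. The second half of its proof is a version of the extremality of Gaussian states in quantum optics (see [19]).

**Theorem 1** *At every bandwidth, $N(\mu,\sigma^2)$ is the only distribution with its lines.*

*Proof.* We may take $\mu=0$. Let $q$ have the lines $((1-r)r^j,0)$. By (4),

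$$\int x^2dq=\sum_j\lambda_j\|x\phi_j\|_q^2\le\psi(r)\sum_j(2j+1)\lambda_j=\frac r{(1-r)^2}.$$

Let $b=(a-ra^*)/\sqrt{1-r^2}$. Identifying the $e_k$ with the Hermite functions turns $a$ into $(s+\partial_s)/\sqrt2$, and $b$ into its conjugate by a dilation. So $b^*b$ has the simple eigenvalues $0,1,2,\ldots$. Moreover,

$$\sum_j\lambda_j\|bu_j\|^2=\int\|b\gamma_x\|^2dq=\int\frac{(1-r)^2x^2+r^2}{1-r^2}\,dq\le\frac r{1-r}=\sum_jj\lambda_j.$$

Summation by parts turns this into

$$\sum_n(\lambda_n-\lambda_{n+1})\sum_{j\le n}\big(\|bu_j\|^2-j\big)\le0.$$

By Ky Fan's minimum principle each inner sum is nonnegative. It vanishes only if $u_0,\ldots,u_n$ span the lowest $n+1$ eigenvectors of $b^*b$. Hence every $u_j$ is the $j$-th eigenvector of $b^*b$. This determines $\rho_q$, and therefore $q$. ∎

## 3. Setting Up the Framework: Localized Distributions

A general distribution has no such extremal property. We use the following condition in its place.

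**Definition 1** *A distribution $p$ is **$\epsilon$-localized** if $\|x\phi_n\|_p\le\epsilon\sqrt{n+1}$ for all $n<n_p$.*

Let $Q_n$ be the orthogonal projection of $\ell^2$ onto $\{u_0,\ldots,u_{n-1}\}^\perp$, and let $\mathcal D_n=\mathcal D\cap\operatorname{ran}Q_n$.

**Proposition 2** *Let $p$ be $\epsilon$-localized with $0<\epsilon\le1/300$, and put $\eta=3\epsilon$. For every $n<n_p$,*

$$\|Q_naf\|\ge\tfrac12\sqrt{n+1}\,\|f\|\quad\text{for all }f\in\mathcal D_{n+1},\tag{5}$$

$$r_{n+1}\le\eta^2.\tag{6}$$

*Proof.* Assume that both statements hold for all indices below $n$. By (2), for $j\le i\le n$,

$$\|Q_iau_j\|\le\sqrt{\lambda_i/\lambda_j}\,\|x\phi_j\|_p\le\epsilon\,\eta^{i-j}\sqrt{j+1}.\tag{7}$$

**Step 1.** We show that $\|a^*f\|^2\ge\frac13(n+1)$ for every unit vector $f\in\mathcal D_n$. For $n=0$ this follows from (1), so let $n\ge1$.

Take a complex $z$ with $|z|=\epsilon\sqrt n$, and put $t_i=\|Q_ig_z\|$ in the complexification of $\ell^2$. For $i<n$,

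$$Q_iaQ_{i+1}g_z=zQ_ig_z-\sum_{j\le i}\langle g_z,u_j\rangle\,Q_iau_j.$$

Since $|\langle g_z,u_j\rangle|\le t_j$, the bounds (5) and (7) give

$$\tfrac12\sqrt{i+1}\;t_{i+1}\le\epsilon\sqrt n\,\Big(t_i+\sum_{j\le i}\eta^{i-j}t_j\Big).$$

The numbers $T_i=t_0(6\epsilon\sqrt n)^i/\sqrt{i!}$ satisfy $\eta^{i-j}T_j\le2^{j-i}T_i$ for $j\le i\le n$. Induction on $i$ therefore gives $t_i\le T_i$. Using $t_0=e^{\epsilon^2n/2}$ and $n^n\le e^nn!$, we get $t_n\le(10\epsilon)^n$.

Thus the entire function $\sum_kf_kz^k/\sqrt{k!}$ is bounded by $(10\epsilon)^n$ on the circle $|z|=\epsilon\sqrt n$. By Parseval's identity on that circle,

$$\sum_kf_k^2\,\frac{(\epsilon^2n)^k}{k!}\le(10\epsilon)^{2n}.$$

For $k\le n/2$ the coefficient of $f_k^2$ is at least $\epsilon^n$. So $\sum_{k\le n/2}f_k^2\le(100\epsilon)^n\le\frac13$, and

$$\|a^*f\|^2=\sum_k(k+1)f_k^2\ge\tfrac23\big(\tfrac n2+1\big)\ge\tfrac13(n+1).$$

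**Step 2.** Consider $W=Q_{n+1}a^*:\mathcal D_n\to\operatorname{ran}Q_{n+1}$. For a unit vector $f\in\mathcal D_n$, Step 1 and (7) give

$$\|Wf\|^2=\|a^*f\|^2-\sum_{j\le n}\langle Q_nau_j,f\rangle^2\ge\big(\tfrac13-2\epsilon^2\big)(n+1)\ge\tfrac14(n+1).$$

Give $\mathcal D$ the norm $\|a^*f\|$. The three maps

$$\mathcal D_n\hookrightarrow\mathcal D\xrightarrow{\;a^*\;}\ell^2\xrightarrow{\;Q_{n+1}\;}\operatorname{ran}Q_{n+1}$$

are Fredholm, with indices $-n$, $-1$ and $n+1$. So $W$ has index zero. It is injective, and hence onto.

Now write any $f\in\mathcal D_{n+1}$ as $f=Wh$. Then

$$\|f\|^2=\langle Q_naf,h\rangle\le\|Q_naf\|\,\frac{2\|f\|}{\sqrt{n+1}},$$

which proves (5).

**Step 3.** If $n+1=n_p$, then (6) is trivial. Otherwise apply (5) to $u_{n+1}$:

$$\frac{n+1}4\le\frac{X_{n,n+1}^2}{r_{n+1}}+\|Q_{n+1}au_{n+1}\|^2\le\frac{\epsilon^2(n+1)}{r_{n+1}}+\epsilon^2(n+2).$$

This gives $r_{n+1}\le9\epsilon^2$ and completes the induction. ∎

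Together, Propositions 1 and 2 show that localization can be read from the lines. For $\epsilon\le1/300$,

$$\epsilon\text{-localized}\ \Longrightarrow\ \big(|m_n|\le\epsilon\sqrt{n+1}\text{ and }r_n\le9\epsilon^2\text{ for all }n\big)\ \Longrightarrow\ 5\epsilon\text{-localized}.\tag{8}$$

We now compare two distributions $p$ and $q$, marking the quantities of $q$ with a tilde. The distance between their $n$-th lines is

$$d_n=d_n(p,q)=|\lambda_n-\tilde\lambda_n|+\omega^{-1}|\lambda_nm_n-\tilde\lambda_n\tilde m_n|.$$

**Proposition 3** *If $p$ and $q$ are $\frac1{300}$-localized, then $\mathrm{MMD}(p,q)\le8\sum_{n\ge0}16^nd_n$.*

*Proof.* Let $\epsilon=1/300$ and $\eta=3\epsilon$. Put

$$E_n=\lambda_nu_n\otimes u_n,\qquad R_n=\sum_{k>n}E_k,\qquad y_n=\|E_n-\tilde E_n\|_{HS},$$

with $E_n=0$ for $n\ge n_p$.

We first record two bounds, valid for both distributions. By (2) and (6), $A_{jk}^2\le2F_{jk}$ for $j<k$. So (3) and (7) give $\|au_k\|^2\le2k+\epsilon^2(k+1)$, and

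$$\|au_k\|\le\|a^*u_k\|\le2\sqrt{k+1}.\tag{9}$$

Using (6) again, for $w\in\mathcal D$,

$$\|R_na^*w\|\le\sum_{k>n}\lambda_k\|au_k\|\,\|w\|\le\epsilon\lambda_n\sqrt{n+1}\,\|w\|.\tag{10}$$

The main point is the inequality

$$y_n\le4d_n+8\sum_{j<n}\eta^{2(n-j)}y_j+6\sum_{k>n}y_k.\tag{11}$$

If $\lambda_n\tilde\lambda_n=0$, then $y_n\le d_n$ and (11) holds. By symmetry we may therefore assume $0<\lambda_n\le\tilde\lambda_n$.

For $j\le n$ let $s_j$ be the sine of the angle between $u_j$ and $\tilde u_j$, and let $S=\sum_{j<n}s_j$. We have $y_j^2=(\lambda_j-\tilde\lambda_j)^2+2\lambda_j\tilde\lambda_js_j^2$ and $\lambda_n\le\eta^{2(n-j)}(\lambda_j\tilde\lambda_j)^{1/2}$. With the triangle inequality for $y_n$, this gives

$$y_n\le d_n+\sqrt2\,\lambda_ns_n,\qquad\lambda_nS\le\sum_{j<n}\eta^{2(n-j)}y_j.\tag{12}$$

Decompose

$$u_n=v+\alpha\tilde u_n+f,\qquad v=(I-\tilde Q_n)u_n,\quad f=\tilde Q_{n+1}u_n.$$

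For $j<n$, both $|\langle u_n,\tilde u_j\rangle|$ and $\|\tilde Q_nu_j\|$ are at most $s_j$. In particular $\|v\|\le S$, and $\|\tilde Q_nav\|\le\epsilon\sqrt{n+1}\,S$ by (7). Also $\|f\|\le\|v+f\|=s_n$.

By (2), $\lambda_nA_{kn}=\lambda_kA_{nk}$, and so

$$\lambda_nau_n=\lambda_n\sum_{j<n}A_{jn}u_j+\lambda_nm_nu_n+R_na^*u_n.$$

Subtract $\alpha$ times the same identity for $q$, and apply $\tilde Q_n$. The result is

$$\begin{aligned}\lambda_n\tilde Q_naf={}&\lambda_n\sum_{j<n}A_{jn}\tilde Q_nu_j-\lambda_n\tilde Q_nav\\&+\lambda_nm_nf+\tilde Q_nR_na^*(v+f)\\&+\alpha(\lambda_nm_n-\tilde\lambda_n\tilde m_n)\tilde u_n+\alpha(\tilde\lambda_n-\lambda_n)\tilde Q_na\tilde u_n\\&+\alpha\tilde Q_n(R_n-\tilde R_n)a^*\tilde u_n.\end{aligned}$$

Bound the left side from below by (5) for $q$. Bound the four rows on the right by (7), (9) and (10). After dividing by $\sqrt{n+1}$ we obtain

$$\tfrac12\lambda_n\|f\|\le(2+\epsilon)\lambda_nS+2\epsilon\lambda_ns_n+d_n+2\sum_{k>n}y_k.$$

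Since $s_n\le S+\|f\|$,

$$(1-4\epsilon)\lambda_ns_n\le(5+2\epsilon)\lambda_nS+2d_n+4\sum_{k>n}y_k.$$

Together with (12), this proves (11).

Finally, $Y=\sum_n16^ny_n$ is finite, because $y_n\le2\eta^{2n}$. Multiplying (11) by $16^n$ and summing gives

$$Y\le4\sum_n16^nd_n+\Big(\frac{128\eta^2}{1-16\eta^2}+\frac6{15}\Big)Y\le4\sum_n16^nd_n+\frac Y2.$$

Since $\mathrm{MMD}(p,q)\le\sum_ny_n\le Y$, the proposition follows. ∎

## 4. Spectroscopic Identification of Mixtures Without Separation

To apply Section 3 we need a condition that can be checked without knowing the eigenfunctions.

**Definition 2** *A distribution $p$ with finite moments is **$L$-regular** if, for every $n$ and every polynomial $P$ of degree at most $n$,*

$$\|xP\|_p\le L\sqrt{n+1}\,\|P\|_p.$$

Every distribution on $[-L,L]$ is $L$-regular. The squared inequality is linear in $p$, so **any mixture of $L$-regular distributions is $L$-regular**. This is why overlap and the number of components play no role.

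A density $e^{-V}$ with $V\in C^1$ and $(x-\mu)V'(x)\ge(x-\mu)^2/\sigma^2$ is $(|\mu|+3\sigma)$-regular. This covers $N(\mu,\sigma^2)$ and smooth strongly log-concave densities. To check it, take $\mu=0$ and let $P_k$ be the orthonormal polynomials. Integration by parts gives

$$\|xP_k\|_p^2\le\sigma^2\int xV'P_k^2\,dp=\sigma^2\int(xP_k^2)'\,dp=(2k+1)\sigma^2.$$

Since $xP_k\perp xP_l$ for $|k-l|\ge3$, we get $\|xP\|_p^2\le3(2n+1)\sigma^2\|P\|_p^2$. A translation by $\mu$ adds at most $|\mu|$ to $L$.

**Proposition 4** *Let $\omega=1$. If $p$ is $L$-regular with $L\le1/16$, then $p$ is $3L$-localized.*

*Proof.* Regularity gives $\int x^{2k}dp\le L^{2k}k!$, so polynomials are dense in $L^2(p)$. For $k<n_p$ let $\chi_k$ be the monic orthogonal polynomial of degree $k$, and put

$$h_k=\|\chi_k\|_p^2,\qquad P_k=\chi_k/\sqrt{h_k},\qquad H_k=h_k/k!.$$

Since $h_{k+1}\le\|x\chi_k\|_p^2$, we have $H_{k+1}\le L^2H_k$. Each zero $\xi$ of $\chi_k$ equals $\langle xP,P\rangle_p/\|P\|_p^2$ for $P=\chi_k/(x-\xi)$, so $|\xi|\le L\sqrt k$.

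We first bound $\lambda_n$ from below. For a polynomial $P$ put $\hat P=P(a^*)e_0$, so that $\langle\hat P,\gamma_x\rangle=P(x)e^{-x^2/2}$. The bound on the zeros and the inequality $k!/(k-l)!\ge(k/e)^l$ give

$$\|\hat\chi_k\|\le\sum_l\binom kl(L\sqrt k)^l\sqrt{(k-l)!}\le\sqrt{k!}\,(1+2L)^k.$$

Let $\deg P\le n$ and $\|P\|_p=1$. By the Cauchy–Schwarz and Jensen inequalities,

$$\|\hat P\|^2\le\sum_{k\le n}\frac{(1+2L)^{2k}}{H_k}\le\frac{(1+2L)^{2n}}{(1-L^2)H_n},\qquad\langle\hat P,\rho_p\hat P\rangle=\int P^2e^{-x^2}dp\ge e^{-L^2(n+1)}.$$

The min-max principle now gives $\lambda_n\ge2^{-n-1}H_n$.

Next we bound $c_k=\langle\phi_n,P_k\rangle_p$. Since $\|\partial_x^k\gamma_x\|^2=(2k-1)!!\le2^kk!$, we have $\|\phi_n^{(k)}\|_\infty^2\le2^kk!/\lambda_n$. The interpolant of $\phi_n$ at the zeros of $\chi_k$ is orthogonal to $P_k$, and differs from $\phi_n$ by at most $|\chi_k|\,\|\phi_n^{(k)}\|_\infty/k!$. Hence, for $k\ge2n+1$,

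$$c_k^2\le\frac{2^kH_k}{\lambda_n}\le2^{k+n+1}L^{2(k-n)}\le4^kL^{k+1}\le4^{-k-2}.$$

Splitting $\phi_n=\sum_kc_kP_k$ after degree $2n$, we conclude that

$$\|x\phi_n\|_p\le L\sqrt{2n+1}+L\sum_{k\ge1}2^{-k-2}\sqrt{k+1}\le3L\sqrt{n+1}.\qquad∎$$

We can now prove the main result. From here on, "symmetric" means symmetric about $0$.

**Theorem 2** *Let $p$ be $L$-regular, fix one bandwidth $\omega\ge5000L$, and let $q$ be any probability distribution on $\mathbb R$.*

1. *If $q$ has the same lines as $p$, then $q=p$.*
2. *If $p$ and $q$ are symmetric and have the same eigenvalues, then $q=p$.*
3. *If $q$ is also $L$-regular, then*

$$\mathrm{MMD}(p,q)\le8\sum_j16^jd_j\le32\Big(\sup_jd_j\Big)^{1-\theta},\qquad\theta=\frac{\log8}{\log(\omega/(9L))}<\frac13.$$

*Proof.* Take $\omega=1$. By Proposition 4, $p$ is $\epsilon$-localized with $\epsilon=3L\le1/1500$. If $q$ has the same lines, then (8) shows that $q$ is $\frac1{300}$-localized. Proposition 3 gives $q=p$.

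For a symmetric distribution, simplicity of the eigenvalues makes each $\phi_j$ even or odd. So all $m_j$ vanish, and part 2 follows from part 1.

The first inequality of part 3 is Proposition 3. With $\eta=9L$, the bound (6) gives

$$d_j\le\eta^{2j}\big(1+2\epsilon\sqrt{j+1}\big)\le2(2\eta^2)^j.$$

Since $\eta^\theta=1/8$, it follows that $d_j\le2\cdot32^{-j}(\sup_kd_k)^{1-\theta}$. Summing gives the second inequality. ∎

Finite Gaussian mixtures are identifiable [18], so the lines determine the number of components and all the weights, means and variances. For a mixture in $\mathbb R^d$ whose components satisfy $\|\mu\|+3\|\Sigma\|^{1/2}\le L$, every one-dimensional projection is $L$-regular. By the Cramér–Wold theorem, the lines of the projections determine the mixture.

Eigenvalues alone also suffice for a nonsymmetric distribution, if two spectra are allowed. Let $p^{[c]}$ be the law of $\pm(X-c)$, where $X\sim p$ and the sign is an independent fair coin.

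**Corollary 1** *Let $p$ be $L$-regular, $c\ne0$ and $\omega\ge5000(L+|c|)$. The eigenvalues for $p^{[0]}$ and for $p^{[c]}$ determine $p$ among all distributions.*

*Proof.* Both laws are symmetric and $(L+|c|)$-regular. If $q$ gives the same two spectra, Theorem 2 shows that $p-q$ is odd about both $0$ and $c$. So it is a periodic finite signed measure, and must vanish. ∎

### 4.1. Estimation from Data

Let $p_n$ be the empirical distribution of an i.i.d. sample $x_1,\ldots,x_n$ from $p$. Its lines consist of the nonzero eigenvalues $\hat\lambda_j$ of the kernel matrix $\frac1n\big(e^{-(x_i-x_l)^2/2\omega^2}\big)_{i,l}$ and the centers $\hat m_j=\sum_ix_i(v_j)_i^2$ of its unit eigenvectors $v_j$. The full sample estimates $p$ in MMD at the rate $n^{-1/2}$. The lines alone achieve an exponent that tends to $1/2$ as $\omega/L$ grows.

**Corollary 2** *In the setting of Theorem 2, let $\hat p$ minimize $\sup_jd_j(\cdot,p_n)$ over $L$-regular distributions, up to an error $1/n$. Then*

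$$\mathrm{MMD}(\hat p,p)=O_P\big((n^{-1/2}\log^{5/2}n)^{1-\theta}\big).$$

*Proof.* Put $\rho'_p=\int x\,\gamma_x\otimes\gamma_x\,dp$. By (2), $\langle u_k,\rho_p'u_l\rangle=\lambda_lA_{kl}$, which is $\lambda_lm_l$ when $k=l$. A variance computation gives

$$\Delta:=\|\rho_{p_n}-\rho_p\|_{HS}+\|\rho'_{p_n}-\rho'_p\|_{HS}=O_P(n^{-1/2}).$$

By Weyl's inequality, $|\hat\lambda_j-\lambda_j|\le\Delta$.

Suppose $\hat\lambda_j>0$. Let $\hat u_j$ be the corresponding eigenvector of $\rho_{p_n}$, and put $\beta_k=\langle\hat u_j,u_k\rangle$. Then $\|(\rho_p-\lambda_j)\hat u_j\|\le2\Delta$. By (6), this implies $\lambda_k|\beta_k|\le4\Delta$ for $k\ne j$, and $\lambda_j(1-\beta_j^2)\le4\Delta$. Expand $\langle\hat u_j,\rho_p'\hat u_j\rangle$ in the $\beta_k$, group the terms by their larger index $l$, and use (9). This gives

$$|\hat\lambda_j\hat m_j-\lambda_jm_j|\le\Delta+4\sum_l(l+1)^{3/2}\min(4\Delta,\lambda_l).$$

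If $\hat\lambda_j=0$, then $\lambda_j\le\Delta$ and the same bound holds. Since $\lambda_l$ decays geometrically, $\sup_jd_j(p,p_n)=O_P(n^{-1/2}\log^{5/2}n)$. The same bound then holds for $\sup_jd_j(\hat p,p)$, and Theorem 2 applies. ∎

## 5. Existence and a Counterexample

**Which lines occur.**

Call a finite or infinite list $(\lambda_j,m_j)$ *admissible* if $\lambda_0>\lambda_1>\dots>0$ and $\sum_j\lambda_j=1$. The $m_j$ are arbitrary real numbers. As in [7], we solve the finite case first and then pass to a limit.

**Theorem 3** *At every bandwidth, every admissible list is the list of lines of some distribution. If all $m_j=0$, the distribution can be chosen symmetric. It is unique if $|m_j|\le\omega\sqrt{j+1}/1500$ and $\lambda_{j+1}\le\lambda_j/500^2$ for all $j$.*

*Proof.* Uniqueness follows from (8) with $\epsilon=1/1500$ and Proposition 3.

For existence we need a compactness statement: *if the lines of distributions $q_i$ converge termwise to an admissible list, then a subsequence converges weakly to a distribution with that list.* The eigenvalues converge in $\ell^1$, since the limit has sum one. By (4), for each fixed index $j$ of the list, the norms $\|x\phi_j\|_{q_i}$ stay bounded. The identity $\sum_j\lambda_j\phi_j^2=1$ gives

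$$q_i(|x|>R)\le\sum_{j>n}\lambda_j(q_i)+R^{-2}\sum_{j\le n}\lambda_j(q_i)\,\|x\phi_j\|_{q_i}^2,$$

so the sequence is tight. Along a weakly convergent subsequence, $\rho_{q_i}$ converges in Hilbert–Schmidt norm. Hence the eigenvalues converge and, after a choice of signs, so does each $u_j$. Thus each $\phi_j$ converges uniformly. The measures $\phi_j^2\,dq_i$ then converge weakly with bounded second moments, so their means converge. This proves the statement.

For finite $N$, let $\Phi$ send a distribution with exactly $N$ atoms to its lines. In the coordinates given by weights and ordered atoms, the domain is an open convex set of dimension $2N-1$. So is the set of admissible lists of length $N$. The map $\Phi$ is continuous, and it is proper by the compactness statement.

Let $U$ be the open set of lists for which the inequalities in the theorem are strict. Then $\Phi$ is injective on $\Phi^{-1}(U)$. This set is nonempty, since by (8) it contains every $N$-atom distribution supported close enough to $0$. So some list has exactly one preimage, near which $\Phi$ is injective. Therefore $\Phi$ has degree $\pm1$ and is onto (see [11] for degree theory).

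The same argument applies to the map from symmetric $N$-atom distributions to their eigenvalues, where both sides have dimension $N-1$. For an infinite list, truncate it, renormalize the eigenvalues, and use compactness once more. ∎

In particular, any one center can be changed while all the other data stay fixed. So no center can be omitted from part 1 of Theorem 2.

**Failure at narrow bandwidth.**

We will place two mirror-image clusters far apart. Their eigenvalues split into close pairs, and the splittings reduce the problem to a question about Jacobi matrices. That question is a discrete version of recovering a potential from the final state of a heat equation (compare [10]).

Let $J$ be an $n\times n$ symmetric tridiagonal matrix with diagonal $b_0,\ldots,b_{n-1}$ and off-diagonal entries $\alpha_1,\ldots,\alpha_{n-1}>0$. Put $c=e^Je_0$, a vector with positive entries, and $M(J)=(\partial c_j/\partial b_k)_{j,k}$.

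**Proposition 5** *For $n=4$, $\det M(J)$ takes both signs.*

*Proof.* We build $J$ one row and column at a time. Given $J$ of size $n$ and $\kappa>0$, form $J'$ by appending a diagonal entry $B+s$ and an off-diagonal entry $\alpha$, where

$$\alpha^2=\frac{\kappa B^{n+2}e^{-B}}{\alpha_1\cdots\alpha_{n-1}}.$$

We compute $M'=M(J')$ at $s=0$ as $B\to\infty$.

Let $R(z)=(z-J)^{-1}$ and $D(z)=z-B-s-\alpha^2R_{n-1,n-1}(z)$. For $j<n$,

$$(z-J')^{-1}_{j0}=R_{j0}+\frac{\alpha^2R_{j,n-1}R_{0,n-1}}{D},\qquad(z-J')^{-1}_{n0}=\frac{\alpha R_{0,n-1}}{D}.$$

Integrate these against $e^z$ over a fixed large circle and over the circle $|z-B|=2$. With $w_j=R_{j,n-1}(B+s)$ and $g=\alpha^2e^{B+s}w_0$, this gives

$$c_j'=c_j+gw_j+O(e^{-B/2}),\qquad\alpha c_n'=g+O(e^{-B/2}).$$

The Neumann series gives

$$R_{j,n-1}(z)=\alpha_{j+1}\cdots\alpha_{n-1}\,z^{j-n}\Big(1+\frac{b_j+\dots+b_{n-1}}z+O(z^{-2})\Big).$$

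These estimates are uniform when $s$ and the $b_k$ move in complex discs of radius one, so they may be differentiated. At $s=0$, with $\mathbf 1$ denoting an indicator,

$$g=\kappa B^2+O(B),\qquad\partial_sg=\kappa B^2+O(B),\qquad\partial_{b_k}g=\kappa B+O(1),$$

$$w_j=\frac{\mathbf 1_{j=n-1}}B+O(B^{-2}),\qquad\partial_sw_j=O(B^{-2}),\qquad\partial_{b_k}w_j=\frac{\mathbf 1_{j=k=n-1}}{B^2}+O(B^{-3}).$$

Write $M^\flat$ for $M$ without its last row and column. We obtain three facts.

(a) $M'_{n-1,n}=\kappa B+O(1)$.

(b) $(M')^\flat$ converges to $M$ with $\kappa(1,\ldots,1,2)$ added to its last row.

(c) $\det M'$ is a positive multiple of $\det M+\kappa\det M^\flat+o(1)$.

For (c), subtract $\alpha w_j$ times the last row of $M'$ from row $j$. The first $n$ entries of that row become $M_{jk}+\kappa\mathbf 1_{j=k=n-1}+o(1)$, and its last entry is bounded. The last row, multiplied by $\alpha/(\kappa B^2)$, tends to $(0,\ldots,0,1)$.

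Start from $n=1$, where $M=e^{b_0}>0$. At each step choose $\kappa$ first and then take $B$ large. Three steps with small $\kappa$ give $\det M>0$, by (c).

For the other sign, (a) and (b) show that the first step yields a $2\times2$ matrix with $M_{01}>2M_{00}$. In the second step, (b) gives

$$\det(M')^\flat\to\det M+\kappa(2M_{00}-M_{01}),$$

which is negative for large $\kappa$. A third step with large $\kappa$ makes the full determinant negative, by (c). ∎

**Theorem 4** *At every bandwidth there are two distinct symmetric distributions, each with eight atoms, that have the same eigenvalues and hence the same lines.*

*Proof.* For a $4\times4$ matrix $J$ as above, let $\nu$ be its spectral measure at $e_0$. This measure has four atoms and determines $J$. Its monic orthogonal polynomials have squared norms $h_j=(\alpha_1\cdots\alpha_j)^2$. Its orthonormal polynomials satisfy $c_j=\int e^yP_j(y)\,d\nu$.

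For small $t>0$, let $p_{J,t}$ be the law of $\pm(\frac1{2t}-tY)$, where $Y\sim\nu$ and the sign is an independent fair coin. Put $\tau=e^{-1/(2t^2)}$. Splitting into even and odd functions shows that the eigenvalues for $p_{J,t}$ are those of $\frac12(S_t\pm\tau T_t)$ on $L^2(\nu)$. Here $S_t$ and $T_t$ have the kernels

$$S_t(y,y')=e^{-t^2(y-y')^2/2},\qquad T_t(y,y')=e^{y+y'}e^{-t^2(y+y')^2/2}.$$

As $t\to0$, the eigenvalues of $S_t$ are $t^{2j}(h_j/j!+o(1))$, and its eigenfunctions tend to $\pm P_j$, locally uniformly in $J$. This is the flat limit of [2]. To see it, expand $e^{t^2yy'}$ and use the Cauchy–Binet formula: $t^{-k(k-1)}\bigwedge^kS_t$ converges to $\prod_{j<k}(h_j/j!)$ times the projection onto $P_0\wedge\dots\wedge P_{k-1}$.

Since $\tau$ is smaller than every power of $t$, first-order perturbation theory gives

$$\lambda_{2j}+\lambda_{2j+1}=t^{2j}\big(h_j/j!+o(1)\big),\qquad\lambda_{2j}-\lambda_{2j+1}=\tau\big(c_j^2+o(1)\big),\qquad0\le j\le3.$$

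Let $\Psi_t(J)\in\mathbb R^7$ consist of the numbers $j!\,t^{-2j}(\lambda_{2j}+\lambda_{2j+1})$ for $1\le j\le3$ and $\tau^{-1}(\lambda_{2j}-\lambda_{2j+1})$ for $0\le j\le3$. The continuous maps $\Psi_t$ converge locally uniformly to

$$\Psi(J)=(h_1,h_2,h_3,c_0^2,c_1^2,c_2^2,c_3^2).$$

In the coordinates $(\alpha_1,\alpha_2,\alpha_3,b_0,\ldots,b_3)$, the Jacobian matrix of $\Psi$ is block triangular, and its determinant has the sign of $\det M(J)$. By Proposition 5, $\Psi$ has local degree $+1$ at some $J_+$ and $-1$ at some $J_-$. For small $t$, the map $\Psi_t$ has these same degrees on small balls around $J_\pm$.

Let $\Omega$ be a connected, relatively compact open set containing both balls. A continuous injection of $\Omega$ into $\mathbb R^7$ has the same local degree everywhere. Hence $\Psi_t(J_1)=\Psi_t(J_2)$ for some $J_1\ne J_2$ in $\Omega$. Since the trace is one, $p_{J_1,t}$ and $p_{J_2,t}$ share all eight eigenvalues. They are distinct, because for small $t$ the restriction of $p_{J,t}$ to $(0,\infty)$ determines $\nu$. ∎

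## 6. Conclusion

We have shown that, on the line, the two kinds of information used in data spectroscopy form a complete description of a distribution. At one wide bandwidth, the eigenvalues and eigenfunction centers of a regular distribution distinguish it from all others, and do so stably within the regular class. That class contains Gaussian mixtures with any number of components and any overlap. The lines obey no constraints beyond the evident ones, and uniqueness can fail when the bandwidth is narrow.

Theorems 2 and 4 show that there is a finite, positive threshold for $\omega/L$ above which every $L$-regular distribution is identified. We do not know its value. We also do not know whether Theorem 1 extends from one Gaussian to all finite mixtures, or what the right spectral data are for a single kernel operator in $\mathbb R^d$.
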